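# Reparameterizing Every Log-Concave Distribution Using One Computation Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A reparameterization draws every distribution in a class from one source of noise. When the distribution changes, the sample must move, in root mean square, by at least the Wasserstein distance $W_2$. Pathwise gradient estimators, Hilbert embeddings of distributions and stable generative samplers all need it to move little more than that. For arbitrary distributions this is impossible, and the known bounds for broad classes lose a power of the distance, a logarithm, or a condition number. We prove that for log-concave distributions the loss is a universal constant. The diffusion sampler, run with shared noise, satisfies

$$\mathbb E|X_\mu-X_\nu|^2\le 23\,W_2^2(\mu,\nu)$$

for all log-concave $\mu,\nu$, in every dimension, with no smoothness or strong convexity. Thus every Wasserstein-Lipschitz log-concave family has a finite-variance pathwise gradient, and the log-concave laws embed in Hilbert space with distortion below 5. The proof treats the sampler as a stochastic localization process and passes between its pathwise and score function descriptions.

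## 1 Introduction

Much of gradient-based learning with random variables rests on writing a sample as a function of the parameters and of parameter-free noise [1, 2]. The same distributions can be written this way in many forms, and the choice matters. The further the sample moves when the parameters change, the noisier the gradient can be.

There is a natural benchmark. If $X_\mu$ and $X_\nu$ are samples from $\mu$ and $\nu$ computed from the same noise, then $\mathbb E|X_\mu-X_\nu|^2\ge W_2^2(\mu,\nu)$. Any one pair can be coupled to attain this bound, but a reparameterization must serve all pairs at once. *For which classes of distributions can one sampler come within a constant factor of the benchmark on every pair?*

Versions of this question arise in the linearization of optimal transport [3, 4], the stability of generative flows [5], and correlated sampling [6]. For the class of all distributions the answer is negative [7, 8]. It is positive on the real line, for Gaussians, and under two-sided curvature bounds that enter the constant [9]. For the full log-concave class we know of no previous Lipschitz bound, even with a dimension-dependent constant. This class contains uniform distributions on convex bodies and Gibbs distributions of nonsmooth, constrained convex losses.

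Our question also arises for the stochastic computation graphs of Schulman, Heess, Weber and Abbeel [10]. In their framework, sensitivity can be carried through a random node by its score or by its noise. The two mechanisms can be mixed in one graph, and any quantity that a node does not influence can be subtracted as a baseline. They use these rules to derive estimators for a given graph, and note that a model can sometimes be reparameterized. We prove that a nearly optimal graph exists.

We make the following contributions.

- We show that one sampler has distortion at most $\sqrt{23}$ on all log-concave laws, and that no sampler has distortion below $\sqrt2$.
- For a smooth, strongly log-concave law with condition number $\kappa$, we show that the same sampler is $O(\sqrt{1+\log\kappa})$-Lipschitz against perturbations that need not be log-concave.
- We derive pathwise gradient estimators and a Hilbert embedding whose constants do not depend on the dimension or the number of parameters.
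- We show that no constant is possible for mixtures of two Gaussians in the plane.

The sampler is a familiar one: the reverse stochastic differential equation of a diffusion model, with its random seed held fixed.

## 2 Preliminaries

### 2.1 Reparameterization and Distortion

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $h(p)=-\int p\log p$. The distance $W_2(\mu,\nu)$ is the least value of $\|X-X'\|$ over couplings of $\mu$ and $\nu$. Log-concave laws may be supported on affine subspaces.

**Definition 1.** A *reparameterization* of a class $\mathcal C$ of laws on $\mathbb R^d$ is a collection of random vectors $X_\mu\sim\mu$, for $\mu\in\mathcal C$, on one probability space. Its *distortion* is the least $C$ such that $\|X_\mu-X_\nu\|\le C\,W_2(\mu,\nu)$ for all $\mu,\nu\in\mathcal C$.

### 2.2 The Localization Graph

Let $\mathcal P$ be the set of laws with $\int e^{\varepsilon|x|}d\mu<\infty$ for some $\varepsilon>0$. It contains all log-concave laws and all compactly supported laws. For $\mu\in\mathcal P$, let $m_t(y)$ and $A_t(y)$ be the mean and covariance of the probability measure proportional to

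$$e^{\langle y,x\rangle-t|x|^2/2}\,\mu(dx).$$

Fix one standard Brownian motion $B$ in $\mathbb R^d$, with filtration $(\mathcal F_t)$.

**Definition 2.** The *localization graph* computes

$$dY_t=m_t(Y_t)\,dt+dB_t,\qquad Y_0=0,\qquad U_t=Y_t/t,\qquad X_\mu=\lim_{t\to\infty}U_t. \tag{1}$$

**Nomenclature.** This process is Eldan's stochastic localization [11, 12]. Indexed by the noise variance $1/t$, it is the reverse SDE of a diffusion model with exact scores [13, 14].

Let $p_t=e^{-V_t}$ be the density of $\mu*N(0,I/t)$. Abbreviate $m_t=m_t(Y_t)$ and $A_t=A_t(Y_t)$. Let $G_t=\nabla V_t(U_t)$, which is the score function for a shift of the node $U_t$. The following facts are standard.

**Lemma 1.** *For $\mu\in\mathcal P$, equation (1) has a unique strong solution, and $X_\mu\sim\mu$. Translating $\mu$ translates $X_\mu$ by the same vector. Moreover:*

*(a) For $r<t$, the increment $U_r-U_t$ has law $N(0,(1/r-1/t)I)$ and is independent of $U_t\sim p_t$.*

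*(b) $m_t=\mathbb E[X_\mu\mid\mathcal F_t]=\mathbb EX_\mu+\int_0^tA_r\,dB_r$, and $\mathbb E\operatorname{tr}A_t=\int_t^\infty\mathbb E|A_r|^2dr$.*

*(c) $G_t=t(U_t-m_t)=\int_0^t(I-rA_r)\,dB_r$, and $\nabla^2V_t(u)=t\,(I-tA_t(tu))$.*

*(d) $h(p_t)=\frac d2\log\frac{2\pi e}{t}+\frac12\int_0^t\mathbb E\operatorname{tr}A_r\,dr$.*

*(e) If $\mu$ is log-concave, then $V_t$ is convex and $0\preceq tA_t\preceq I$.*

**Proof:** See Appendix A.

### 2.3 Simple Examples

1. **The line.** Applying each quantile function to one uniform variable has distortion 1.
2. **Gaussians, by square root.** The sampler $\Sigma^{1/2}z$ has distortion at most $\sqrt2$, by the Araki–Yamagami inequality [15].
3. **Gaussians, by Cholesky factor.** Let $L_\pm=\begin{pmatrix}\varepsilon&0\\ \pm1&\varepsilon\end{pmatrix}$. Then $\|L_+z-L_-z\|=2$. Changing the sign of $z_1$ in one sample shows that the two laws are within $2\varepsilon$ in $W_2$. So the distortion is infinite.

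On Gaussians, sampling coordinate by coordinate from conditional quantiles is the Cholesky sampler. The usual general-purpose reparameterization therefore already fails in the plane.

## 3 Main Results on Reparameterization

### 3.1 Distortion Bounds

From now on, $X_\mu$ denotes the output of the localization graph.

**Theorem 1.** *For every $d$ and all log-concave laws $\mu,\nu$ on $\mathbb R^d$,*

$$W_2^2(\mu,\nu)\le\mathbb E|X_\mu-X_\nu|^2\le23\,W_2^2(\mu,\nu).$$

**Proof:** See Appendix A.

If one law is well conditioned, the other can be nearly arbitrary. For example, it can be an empirical distribution.

**Theorem 2.** *Let $\mu$ have density $e^{-V}$ with $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$. For every $\nu\in\mathcal P$,*

$$\mathbb E|X_\mu-X_\nu|^2\le\big(31+4\log(1+\beta/\alpha)\big)\,W_2^2(\mu,\nu).$$

**Proof:** See Appendix A.

Some constant loss is unavoidable, and so is some assumption on shape.

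**Theorem 3.** *(a) Every reparameterization of the centered Gaussians on $\mathbb R^2$ has distortion at least $\sqrt2$.*

*(b) For $R\ge3$, every reparameterization of $\{\frac12N(v,I)+\frac12N(-v,I):v\in\mathbb R^2,\ |v|=R\}$ has distortion at least $(\pi^{-1}e^{(R-1)^2/4}-1)/R$.*

**Proof:** See Appendix B.

### 3.2 Pathwise Gradient Estimators

Let $\theta\mapsto\mu_\theta$ be a family of log-concave laws on an open set of parameters in $\mathbb R^k$, locally Lipschitz in $W_2$. Write $X_\theta=X_{\mu_\theta}$. The Wasserstein speed in direction $u$ is

$$|u|_\theta=\liminf_{\varepsilon\to0}\frac{W_2(\mu_{\theta+\varepsilon u},\mu_\theta)}{|\varepsilon|}.$$

Under any reparameterization, a mean-square derivative of the sample in direction $u$ has norm at least $|u|_\theta$.

**Corollary 1.** *For almost every $\theta$, the map $\theta\mapsto X_\theta$ is differentiable in $L^2$, and $\mathbb E|\partial_uX_\theta|^2\le23|u|_\theta^2$ for all $u$. At such $\theta$, every $C^1$ cost $c$ with $|\nabla c|\le\ell$ satisfies*

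$$\partial_u\,\mathbb E\,c(X_\theta)=\mathbb E\langle\nabla c(X_\theta),\partial_uX_\theta\rangle .$$

*The estimator on the right has second moment at most $23\,\ell^2|u|_\theta^2$.*

### 3.3 Embeddings and Arbitrary Laws

Theorem 1 says that $\mu\mapsto X_\mu$ embeds the log-concave laws in the Hilbert space $L^2$ with distortion below 5. It also says that a learner whose output laws are log-concave and $W_2$-stable can be implemented so that its outputs are stable under a shared seed, at the loss of a factor of 5.

The guarantee degrades gradually outside the class. Let $\delta(\mu)$ be the $W_2$ distance from $\mu$ to the log-concave laws.

**Corollary 2.** *There is a reparameterization $\tilde X$ of all laws with finite second moment such that*

$$\|\tilde X_\mu-\tilde X_\nu\|\le5\,W_2(\mu,\nu)+6\,\delta(\mu)+6\,\delta(\nu).$$

*In particular, the left side is at most $11\,W_2(\mu,\nu)$ whenever one of the two laws is log-concave.*

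Both corollaries are proved in Appendix A.

## 4 Scores and Baselines

A direct pathwise analysis of (1) pays about $W_2(\mu,\nu)$ each time the noise level halves, and there are infinitely many halvings. We charge each noise level only for the *decrease* in Wasserstein distance near that level. These decreases telescope.

Take $\mu,\nu\in\mathcal P$ with mean zero, and mark objects belonging to $\nu$ with a prime.

| Symbol | Meaning |
|---|---|
| $F=\mathbb E\lvert X_\mu-X_\nu\rvert^2$ | the quantity to be bounded |
| $\Delta_t=A'_t-A_t$ | difference of conditional covariances |
| $M_t=m'_t-m_t=\int_0^t\Delta_r\,dB_r$ | difference of conditional means |
| $g_t=G_t-G'_t$ | difference of scores |
| $\Psi_t=\frac12\mathbb E\langle U'_t-U_t,g_t\rangle$ | displacement paired with score |
| $w(\sigma)=W_2^2(\mu*N(0,\sigma I),\nu*N(0,\sigma I))$ | squared distance at noise variance $\sigma$ |
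| $S_t$ | optimal transport map from $p'_t$ to $p_t$ |
| $a_t=U'_t-S_t(U'_t)$ | optimal displacement, with $\mathbb E\lvert a_t\rvert^2=w(1/t)$ |

The first step rewrites the pathwise quantity $F$ in score function form.

**Lemma 2.** *We have*

$$\frac F4=\int_0^\infty\Psi_t\,\frac{dt}{t^2},\qquad \Psi_t=\mathbb E\langle U'_t-U_t,G_t\rangle+h(p_t)-h(p'_t).$$

The second step replaces the sampler's displacement with the optimal one. An ordinary baseline has zero correlation with the score. Log-concavity supplies a one-sided version: for *any* $Z$ with the same law as $U_t$, the correlation of $Z-U_t$ with $G_t$ is nonpositive.

**Lemma 3.** *If $\mu$ is log-concave, then*

$$\Psi_t\le\int_0^t\mathbb E\langle a_t,M_t-M_r\rangle\,dr\qquad\text{and}\qquad\Psi_t\le\mathrm{KL}(p'_t\,\|\,p_t).$$

The third step turns the remaining correlation back into a perturbation of the noise. If that correlation were large, the perturbation would give a much cheaper coupling at a higher noise level.

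**Lemma 4.** *Let $\mu,\nu$ be log-concave, let $0<\eta\le1$, and put $c_\eta=1-\sqrt{1-\eta^2}$. For $0<r<t$,*

$$\eta\,\mathbb E\langle a_t,M_t-M_r\rangle\le\tfrac12\Big[w\big(\tfrac1t\big)-w\big(\tfrac2r-\tfrac1t\big)\Big]+c_\eta\,\mathbb E|M_t-M_r|^2 .$$

**Proofs:** See Appendix A.

## 5 Algorithms

The optimal maps $S_t$ appear only in the analysis. The sampler needs only the denoiser $m_t(\cdot)$ of its own target.

> **Algorithm 1: Shared-noise sampling.**
> 1. Draw a Brownian path $B$ on $[0,T]$, to be used for every target.
> 2. For a target $\mu$, solve (1) up to time $T$.
> 3. Return $m_T(Y_T)$.

By Lemma 1, for a log-concave target the output is within $\sqrt{d/T}$ of $X_\mu$ in $L^2$. The output equals $\mathbb E[X_\mu\mid\mathcal F_T]$, so the upper bounds of Theorems 1 and 2 hold for it at every $T$. These statements concern exact denoisers and continuous time. We make no claim about the cost of approximating either.

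## 6 Related Work

Pathwise and score function estimators are surveyed in [16]. Figurnov, Mohamed and Mnih [17] differentiate conditional quantiles implicitly. Jankowiak and Obermeyer [18] describe pathwise estimators by velocity fields and single out the optimal transport field at a given parameter. With several parameters, those fields need not come from one sampler. Dolera and Mainini [19] give conditions under which a family is Wasserstein-Lipschitz, which is the hypothesis of Corollary 1.

Along a single curve of laws, the Wasserstein speed can be realized exactly [20, Chapter 8]. Lavenant [8], answering a question of Brenier, showed that this fails with two parameters. Theorem 3(b) is a smooth, quantitative form of his square-root obstruction. Andoni, Naor and Neiman [7] proved that the full $W_2$ space over $\mathbb R^3$ has no bi-Lipschitz embedding in Hilbert space. Li and Anantharam [6] study simultaneous near-optimal couplings for general costs.

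The closest positive results concern the stability of transport maps from a fixed reference measure. For optimal maps and general targets, the known bounds are Hölder [3, 4]. They become Lipschitz when one transport potential is smooth and strongly convex, with polynomial dependence on its condition number [9]. Chewi, Pooladian and Zhang [5] bound the change in the probability flow map by relative Fisher information, under regularity assumptions on one target. We also recall a later refinement of that result to $W_2$, with a logarithmic loss. Theorem 1 needs no curvature bound beyond log-concavity and loses no logarithm. It concerns the stochastic sampler, and does not settle the corresponding questions for those deterministic maps.

Driving two localization processes with one Brownian motion is an existing idea. Eldan, Mikulincer and Zhai [21] use such martingale couplings for central limit theorems, and Klartag and Lehec [22] use a parallel coupling of exponential tilts. Those works bound $W_2$ from above by the cost of the coupling. Theorem 1 is the reverse inequality. Mikulincer and Shenfeld [23] study how a closely related sampler depends on its noise, whereas we study how it depends on its target.

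## 7 Conclusion

One computation graph couples every pair of log-concave laws to within a constant factor of optimal. The best possible distortion lies between $\sqrt2$ and $\sqrt{23}$. We have not determined its value. We have also not determined whether the localization graph itself, rather than the modified sampler of Corollary 2, has constant distortion when just one law is log-concave.

## Appendix A: Proofs

The densities $p_t,p'_t$ are smooth and positive, with finite second moment, entropy and Fisher information. By Brenier's theorem, $S_t$ exists and is the gradient of a convex function. We use four further published facts. Only the first is needed for Theorem 1.

**(F1) Displacement concavity of entropy** [20, Sections 9.3, 10.1 and 10.4]. For such densities,

$$h(p_t)-h(p'_t)\le\int\langle S_t(u)-u,\nabla V'_t(u)\rangle\,p'_t(u)\,du=-\mathbb E\langle a_t,G'_t\rangle .$$

**(F2) Caffarelli's contraction theorem** [25, 26]. Suppose smooth densities $e^{-Q_0},e^{-Q_1}$ satisfy $\nabla^2Q_0\preceq b_0I$ and $\nabla^2Q_1\succeq b_1I\succ0$. Then the optimal map from the first to the second is $\sqrt{b_0/b_1}$-Lipschitz.

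**(F3) Derivative of $W_2^2$** [27, Theorem 23.9]. The two heat flows have velocity fields $\frac12\nabla V_t$ and $\frac12\nabla V'_t$. Hence, for almost every $\sigma=1/t$,

$$\frac{dw}{d\sigma}=\mathbb E\big\langle a_t,\;G'_t-\nabla V_t(S_t(U'_t))\big\rangle .$$

**(F4) The Brascamp–Lieb and Cramér–Rao inequalities** (see [26]). If $0\prec b_1I\preceq\nabla^2Q\preceq b_0I$, then the covariance of the density $e^{-Q}$ lies between $I/b_0$ and $I/b_1$.

Adding common Gaussian noise to a coupling shows that $w$ is nonincreasing. For $\lambda\ge1$,

$$\int_0^\infty\big[w(\sigma)-w(\lambda\sigma)\big]\frac{d\sigma}{\sigma}\le w(0)\log\lambda. \tag{2}$$

Indeed, the integral over $[\varepsilon,R]$ equals $\int_\varepsilon^{\lambda\varepsilon}w\,\frac{d\sigma}\sigma-\int_R^{\lambda R}w\,\frac{d\sigma}\sigma$.

### Lemma 1

Let $X\sim\mu$, let $Z$ be an independent Brownian motion, and put $Y_t=tX+Z_t$. By Bayes' rule, the conditional mean and covariance of $X$ given the path up to time $t$ are $m_t(Y_t)$ and $A_t(Y_t)$. The innovation process $Y_t-\int_0^tm_r(Y_r)\,dr$ is a Brownian motion. This gives a weak solution of (1), with $Y_t/t\to X$.

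We have $\nabla m_t(y)=A_t(y)$. This matrix is locally bounded for $t>0$. The exponential moment also bounds it on $\{0\le t\le1,\ |y|\le\varepsilon'\}$ for small $\varepsilon'$. Grönwall's inequality then gives pathwise uniqueness, and the Yamada–Watanabe theorem gives a strong solution with the law just constructed. If $\mu$ is translated by $v$, the new solution is $Y_t+tv$.

(a) The process $\sigma\mapsto\sigma Z_{1/\sigma}$ is a Brownian motion independent of $X$, and $U_t=X+Z_t/t$.

(b) The martingale $m_t$ converges to $X$ in $L^2$, and Itô's formula identifies its integrand as $A_t$. Both sides of the second identity equal $\mathbb E|X-m_t|^2$.

(c) Differentiating the Gaussian convolution gives $\nabla V_t(u)=t(u-m_t(tu))$, and hence the Hessian formula. Also $dG_t=d(Y_t-tm_t)=(I-tA_t)\,dB_t$.

(d) This is the identity $I(X;Y_t)=\frac12\int_0^t\mathbb E|X-m_r|^2dr$ of [24].

(e) Convolution preserves log-concavity. Now apply (c). ∎

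### Lemma 2

By Lemma 1(b) and (c),

$$F=\int_0^\infty\mathbb E|\Delta_r|^2dr,\qquad g_t=\int_0^tr\Delta_r\,dB_r,\qquad U'_t-U_t=\int_0^t\Big(1-\frac rt\Big)\Delta_r\,dB_r .$$

Itô's isometry gives $2\Psi_t=\int_0^t(r-r^2/t)\,\mathbb E|\Delta_r|^2dr$. Since $\int_r^\infty(r-r^2/t)\,t^{-2}dt=\frac12$, Tonelli's theorem proves the first identity.

For the second, put $e(r)=\mathbb E\operatorname{tr}\Delta_r$. By Lemma 1(b), $e$ is absolutely continuous, with

$$\dot e(r)=-\mathbb E\big(|A'_r|^2-|A_r|^2\big)=-\mathbb E\langle\Delta_r,A_r+A'_r\rangle .$$

Therefore

$$\begin{aligned}
\mathbb E\langle U'_t-U_t,G_t\rangle-\Psi_t
&=\tfrac12\,\mathbb E\langle U'_t-U_t,\;G_t+G'_t\rangle\\
&=\int_0^t\Big(1-\frac rt\Big)\Big(e(r)+\frac r2\,\dot e(r)\Big)dr\\
&=\frac12\int_0^te(r)\,dr .
\end{aligned}$$

The last step is an integration by parts, in which $r(1-r/t)$ vanishes at both endpoints. By Lemma 1(d), the result equals $h(p'_t)-h(p_t)$. ∎

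We record two more identities. They follow from integration by parts and from Tonelli's theorem, respectively:

$$g_t=\int_0^t(M_t-M_r)\,dr, \tag{3}$$

$$\int_0^\infty\frac{dt}{t^2}\int_0^t\mathbb E|M_t-M_r|^2dr=\int_0^\infty\frac{dt}{t^2}\int_0^t\tau\,\mathbb E|\Delta_\tau|^2d\tau=F. \tag{4}$$

### Lemma 3

The vectors $S_t(U'_t)$ and $U_t$ have the same law, and $V_t$ is convex. Hence

$$\mathbb E\langle S_t(U'_t)-U_t,\,G_t\rangle\le\mathbb E\,V_t(S_t(U'_t))-\mathbb E\,V_t(U_t)=0 .$$

Thus $\mathbb E\langle U'_t-U_t,G_t\rangle\le\mathbb E\langle a_t,G_t\rangle$. Lemma 2 and (F1) now give

$$\Psi_t\le\mathbb E\langle a_t,G_t\rangle-\mathbb E\langle a_t,G'_t\rangle=\mathbb E\langle a_t,g_t\rangle .$$

Substituting (3) proves the first claim.

Convexity also gives $\mathbb E\langle U'_t-U_t,G_t\rangle\le\mathbb E\,V_t(U'_t)-h(p_t)$. By Lemma 2,

$$\Psi_t\le\mathbb E\,V_t(U'_t)-h(p'_t)=\mathrm{KL}(p'_t\,\|\,p_t).\qquad∎$$

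### Lemma 4

Put

$$P=U'_r-a_t=S_t(U'_t)+(U'_r-U'_t). \tag{5}$$

By Lemma 1(a), the last summand is Gaussian with covariance $(1/r-1/t)I$, and is independent of $S_t(U'_t)\sim p_t$. Hence $P\sim p_r$.

By Lemma 1(e), $-I\preceq\tau\Delta_\tau\preceq I$. We can therefore define the positive semidefinite matrix $Q_\tau=(I-\eta^2\tau^2\Delta_\tau^2)^{1/2}$. Let $B^\circ$ be a Brownian motion independent of $B$, and set

$$N=\int_r^t\frac{dB^\circ_\tau}{\tau},\qquad N'=-\eta\int_r^t\Delta_\tau\,dB_\tau+\int_r^t\frac{Q_\tau}{\tau}\,dB^\circ_\tau .$$

The martingale defining $N'$ has quadratic covariation rate

$$\eta^2\Delta_\tau^2+\tau^{-2}Q_\tau^2=\tau^{-2}I .$$

By Lévy's characterization, $N'$ is centered Gaussian with covariance $(1/r-1/t)I$ and is independent of $\mathcal F_r$. In particular, it is independent of $U'_r$. The vector $N$ has the same law and is independent of $P$.

It follows that $(P+N,\;U'_r+N')$ couples $\mu*N(0,\sigma I)$ with $\nu*N(0,\sigma I)$, where $\sigma=2/r-1/t$. Given $B$, the integrals against $B^\circ$ have mean zero. Therefore

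$$w\big(\tfrac2r-\tfrac1t\big)\le\mathbb E|a_t+N'-N|^2=w\big(\tfrac1t\big)-2\eta\,\mathbb E\langle a_t,M_t-M_r\rangle+\mathbb E|N'-N|^2 .$$

By convexity, $1-\sqrt{1-\eta^2x}\le c_\eta x$ for $x\in[0,1]$. Applying this to the eigenvalues of $\tau^2\Delta_\tau^2$ gives

$$\mathbb E|N'-N|^2=2\int_r^t\tau^{-2}\,\mathbb E\operatorname{tr}(I-Q_\tau)\,d\tau\le2c_\eta\int_r^t\mathbb E|\Delta_\tau|^2d\tau=2c_\eta\,\mathbb E|M_t-M_r|^2 .$$

Rearranging proves the lemma. ∎

### Theorem 1

The lower bound holds because $(X_\mu,X_\nu)$ is a coupling. For the upper bound, centering the two laws subtracts the squared distance between their means from both $\mathbb E|X_\mu-X_\nu|^2$ and $W_2^2(\mu,\nu)$. So we may assume that both are centered.

Substitute $r=xt$ and apply (2):

$$\int_0^\infty\frac{dt}{t^2}\int_0^t\Big[w\big(\tfrac1t\big)-w\big(\tfrac2r-\tfrac1t\big)\Big]dr\le w(0)\int_0^1\log\Big(\frac2x-1\Big)dx=(2\log2)\,w(0).$$

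Combining this with Lemmas 2–4 and (4) yields

$$\eta\,\frac F4\le(\log2)\,w(0)+c_\eta F .$$

Choose $\eta=1/\sqrt{17}$, so that $\eta-4c_\eta=\sqrt{17}-4$. Since $F$ is finite,

$$F\le4(\sqrt{17}+4)(\log2)\,w(0)\le23\,W_2^2(\mu,\nu).\qquad∎$$

### Theorem 2

Center both laws as before. By (F4), $I/(\beta+t)\preceq A_t(y)\preceq I/(\alpha+t)$. Lemma 1(c) then gives

$$\frac{\alpha t}{\alpha+t}I\preceq\nabla^2V_t\preceq\frac{\beta t}{\beta+t}I,\qquad\nabla^2V'_t\preceq tI. \tag{6}$$

We split the integral in Lemma 2 at $t=\alpha$.

*Times $t\le\alpha$.* Let $r<t$ and write $S_r=\nabla\varphi$. By (6) and (F2), $S_r$ is $\sqrt2$-Lipschitz. Hence the convex conjugate $\varphi^*$ satisfies

$$\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge\frac{|y-S_r(x)|^2}{2\sqrt2}.$$

Take $x=U'_r$ and $y=P$ from (5), whose construction did not use log-concavity. Since $P$ and $S_r(U'_r)$ have the same law, the expectation of the left side is

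$$\mathbb E\langle U'_r,\;S_r(U'_r)-P\rangle=\tfrac12\big[w(1/t)-w(1/r)\big].$$

Also $P-S_r(U'_r)=a_r-a_t$. Thus

$$\mathbb E|a_t-a_r|^2\le\sqrt2\,\big[w(1/t)-w(1/r)\big].$$

The noise after time $r$ does not influence $a_r$, so we may subtract $a_r$ as a baseline:

$$\mathbb E\langle a_t,M_t-M_r\rangle=\mathbb E\langle a_t-a_r,M_t-M_r\rangle\le2\sqrt2\,\big[w(1/t)-w(1/r)\big]+\tfrac18\,\mathbb E|M_t-M_r|^2 .$$

Integrate using Lemma 3, (2), (4) and $\int_0^1\log(1/x)\,dx=1$. This gives

$$\int_0^\alpha\Psi_t\,\frac{dt}{t^2}\le2\sqrt2\,w(0)+\frac F8 .$$

*Times $t>\alpha$.* Put $\sigma=1/t$. By Lemma 3, (6), (F1) and (F3), for almost every $\sigma$,

$$\begin{aligned}
\Psi_t\le\mathrm{KL}(p'_t\|p_t)
&=\mathbb E\big[V_t(U'_t)-V_t(S_t(U'_t))\big]+h(p_t)-h(p'_t)\\
&\le\mathbb E\big\langle a_t,\nabla V_t(S_t(U'_t))-G'_t\big\rangle+\frac{w(\sigma)}{2(\sigma+1/\beta)}\\
&=-\frac{dw}{d\sigma}+\frac{w(\sigma)}{2(\sigma+1/\beta)} .
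\end{aligned}$$

Integrating over $0<\sigma<1/\alpha$ gives

$$\int_\alpha^\infty\Psi_t\,\frac{dt}{t^2}\le\Big(1+\tfrac12\log(1+\beta/\alpha)\Big)w(0).$$

Adding the two parts, we obtain $F/8\le\big(1+2\sqrt2+\frac12\log(1+\beta/\alpha)\big)w(0)$. Finally, $8+16\sqrt2<31$. ∎

### Corollary 1

By Theorem 1, $\theta\mapsto X_\theta$ is locally Lipschitz into a Hilbert space. Rademacher's theorem makes it differentiable almost everywhere, and Theorem 1 bounds the derivative. At a point of differentiability,

$$\frac{c(X_{\theta+\varepsilon u})-c(X_\theta)}\varepsilon=\Big\langle\int_0^1\nabla c\big((1-\lambda)X_\theta+\lambda X_{\theta+\varepsilon u}\big)\,d\lambda,\ \frac{X_{\theta+\varepsilon u}-X_\theta}\varepsilon\Big\rangle .$$

The first factor is bounded by $\ell$ and converges in probability to $\nabla c(X_\theta)$. The second converges in $L^2$ to $\partial_uX_\theta$. Taking expectations proves the formula, and the moment bound follows from $|\nabla c|\le\ell$. ∎

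### Corollary 2

The log-concave laws form a closed set. For each $\mu$, choose a log-concave $\mu^\flat$ with $W_2(\mu,\mu^\flat)\le1.01\,\delta(\mu)$. Using one additional independent uniform variable, draw $\tilde X_\mu$ given $X_{\mu^\flat}$ according to an optimal coupling. Theorem 1 and the triangle inequality give

$$\|\tilde X_\mu-\tilde X_\nu\|\le\sqrt{23}\,W_2(\mu,\nu)+1.01\,(1+\sqrt{23})\big(\delta(\mu)+\delta(\nu)\big).$$

If $\mu$ is log-concave, then $\delta(\mu)=0$ and $\delta(\nu)\le W_2(\mu,\nu)$. ∎

## Appendix B: Lower Bounds

Here we prove Theorem 3. Let $u_\phi=(\cos\phi,\sin\phi)$, and consider any reparameterization with finite distortion $C$.

**Part (a).** Fix $n\ge3$ and put $v_j=u_{j\pi/n}$ for $0\le j\le n$. The sample from $N(0,v_jv_j^\top)$ has the form $v_j\xi_j$, where $\xi_j$ is standard normal. The first and last laws coincide and $v_n=-v_0$, so $\xi_n=-\xi_0$.

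By the triangle inequality for angles in $L^2$, some $j$ has $\mathbb E\,\xi_j\xi_{j+1}\le\cos(\pi/n)$. For this $j$,

$$\|v_j\xi_j-v_{j+1}\xi_{j+1}\|^2\ge2-2\cos^2(\pi/n).$$

The squared Wasserstein distance between these two laws is at most $2-2\cos(\pi/n)$. Hence $C^2\ge1+\cos(\pi/n)$. Now let $n\to\infty$.

**Part (b).** Let $X(\phi)$ be the sample for $v=Ru_\phi$. Then $X(\pi)=X(0)$, and $\phi\mapsto X(\phi)$ is $CR$-Lipschitz in $L^2$. It is therefore the integral of its derivative, and has a version with absolutely continuous paths.

Put $Z(\phi)=\langle X(\phi),u_\phi\rangle$, so that $Z(\pi)=-Z(0)$. The component of $X(\phi)$ perpendicular to $u_\phi$ is standard normal. Hence $\|\dot Z(\phi)\|\le CR+1$ for almost every $\phi$.

The probability $\rho=\mathbb P(|Z(\phi)|<1)$ does not depend on $\phi$, and $\rho\le e^{-(R-1)^2/2}<\frac12$. Let $\chi$ clip its argument to $[-1,1]$. By the Cauchy–Schwarz inequality,

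$$1\le2(1-\rho)\le\mathbb E\big|\chi(Z(\pi))-\chi(Z(0))\big|\le\int_0^\pi\mathbb E\big[|\dot Z|\,\mathbf 1_{\{|Z|<1\}}\big]\,d\phi\le\pi(CR+1)\sqrt\rho .$$

Solving for $C$ gives the stated bound. ∎
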